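\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{Def}{Definition}
\newtheorem{Lem}{Lemma}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\DeclareMathOperator{\tr}{tr}

\title{Blind decoding of Gaussian ISI channels:\\
a short proof and a corrected error exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given that one code of length $n$ and power 1, with one blind
decoder, attains an explicit error exponent on all Gaussian ISI channels of
memory $o(\sqrt n)$. Farkas's universal coding theorem, whose statement does not
mention power, follows with codewords of power 2. With power 1, which his
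construction uses, that theorem is shown to be false.
\end{abstract}

\section{Introduction}

We study the channel with intersymbol interference (ISI)
\begin{equation}\label{model}
 y=h^o*x+\sigma^o z,\qquad x\in\RR^n,\quad y\in\RR^{n+l},
\end{equation}
where $z$ is standard Gaussian. Neither the sender nor the receiver knows
$h^o=(h^o_0,\dots,h^o_l)$ or $\sigma^o>0$.

A known channel of this form splits into parallel scalar channels
\cite{Gallager}. For an unknown one, Farkas \cite[Theorem~1]{Farkas} adapted the
method of types \cite{CK} and stated that a single code attains the exponent
$E_F$ of (\ref{EF}) below, uniformly over a class of channels that grows with
$n$. His statement puts no bound on the power, while his codewords have power
$1+o(1)$. The distinction matters, and our results are as follows.
\begin{itemize}
\item The theorem as stated holds on his whole class of channels, with codewords
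of power 2 (Corollary~\ref{stated}).
\item With power $1+o(1)$ it is false, whatever the code and the decoder. A
counterexample is $h^o=(1,1)$, $\sigma^o=1$, at rate $0.4$ nats
(Corollary~\ref{false}).
\item With power 1 it becomes true if the noise variance in the minimisation
defining $E_F$ may depend on the frequency (Theorem~\ref{main}). Between the
critical rate and the mutual information, no universal code of that power has a
larger exponent (Theorem~\ref{converse}).
\end{itemize}

The closest other work compares a universal decoder with maximum likelihood
decoding on a given ensemble. Feder and Lapidoth \cite{FL} merge the decoders of
a grid of channels. Huleihel and Merhav \cite{HM}, following \cite{Merhav}, use
backward channels and estimate the volumes of conditional types from both sides.
Elkayam and Feder \cite{EFmimo} treat cyclic multi-antenna channels by a
blockwise flat approximation and Wishart densities.

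Our achievability proof needs no types, channel estimates, frequency blocks or
Toeplitz asymptotics, and no comparison with maximum likelihood decoding. It
rests on one identity between scalar Gaussian densities and on the inequalities
of Markov and Jensen. Several of its ideas are borrowed. Scoring by a backward
channel comes from \cite{Merhav,HM}. Pooling a subexponential grid of scores,
bounding the pooled score by Markov's inequality, and passing from the grid to
nearby channels come from \cite{FL,EFpep}. The scalar exponent and its tilted
channel are classical; see \cite[Ch.~7]{Gallager} and \cite{Nakiboglu}.

Section~\ref{defs} defines the exponents and the test channel.
Section~\ref{lemmas} contains the whole achievability proof.
Section~\ref{comparison} compares the exponents, and Section~\ref{discussion}
gives the converse and the counterexample.

\section{Definitions}\label{defs}

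Logarithms are natural and rates are in nats. Put $N=n+l$ and
$|t|_+=\max\{t,0\}$. A code has power $P$ if every codeword satisfies
$\|x\|^2\le nP$. We write $\hat a(\xi)=\sum_j a_je^{\mathrm ij\xi}$, and
$\av{\cdot}$ for the mean over $\xi\in[0,2\pi]$. Let
\[
 g=h^o/\sigma^o,\qquad G=|\hat g| ,
\]
and let $W_g(y|x)$ be the density of $g*x+z$.

The exponent of \cite{Farkas} is
\begin{equation}\label{EF}
 E_F(R,h^o,\sigma^o)=\inf_{h,\sigma}\left\{
 \frac{\sigma^2+\|h-h^o\|^2}{2(\sigma^o)^2}-\frac12-\ln\frac{\sigma}{\sigma^o}
 +|I(h,\sigma)-R|_+\right\},
\end{equation}
where $I(h,\sigma)=\frac12\langle\ln(1+|\hat h|^2/\sigma^2)\rangle$ is the mutual
information per symbol for standard Gaussian input. (The formula printed for this
quantity in \cite{Farkas} omits the factor $\frac12$ and the square on $\sigma$.)
Our results hold whether $h$ ranges over $\RR^{l+1}$ or over all finitely
supported sequences, causal or not.

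For a scalar channel with gain $c\ge0$ and unit noise variance, and a second one
with gain $u$ and noise variance $s>0$, put
\[
 D(u,s|c)=\tfrac12\left(s-1-\ln s+(u-c)^2\right),\qquad
 J(u,s)=\tfrac12\ln(1+u^2/s).
\]

\begin{Def}
The corrected exponent is
\begin{equation}\label{E}
 E(R,g)=\inf_{u(\cdot),\,s(\cdot)}
 \left\{\av{D(u,s|G)}+\left|\av{J(u,s)}-R\right|_+\right\},
\end{equation}
where $u$ and $s>0$ range over continuous functions of $\xi$.
\end{Def}

If $u=|\hat h|/\sigma^o$ and $s=(\sigma/\sigma^o)^2$, then by Parseval's identity
the expression in (\ref{E}) is at most the one in (\ref{EF}). Testing (\ref{EF})
at $(h^o,\sigma^o)$ and using Jensen's inequality, we obtain
\begin{equation}\label{chain}
 E(R,g)\le E_F(R,h^o,\sigma^o)\le|I(h^o,\sigma^o)-R|_+\le\tfrac12\ln(1+\|g\|^2).
\end{equation}

For $0\le\rho\le1$ let
\[
 \psi_\rho(c)=\min_{u,s}\{D(u,s|c)+\rho J(u,s)\}.
\]
Lemma~\ref{scalar} shows that there is a unique minimiser
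$(u_\rho(c),s_\rho(c))$. We write $D_\rho$ and $I_\rho$ for the values of
$\av{D}$ and $\av{J}$ at $u=u_\rho(G)$, $s=s_\rho(G)$. Thus
$I_0=I(h^o,\sigma^o)$, and $I_1$ is called the critical rate.

Let $c_1,\dots,c_n$ be the singular values of the map $x\mapsto g*x$. In suitable
orthonormal coordinates, marked by a tilde, $W_g$ reads
$\tilde y_k=c_k\tilde x_k+\tilde z_k$ for $k\le n$, and $\tilde y_k=\tilde z_k$
for $k>n$.

\begin{Def}\label{test}
The test channel $V(y|x)$ of $(g,\rho)$ is given by
$\tilde y_k=u_k\tilde x_k+\sqrt{s_k}\,\tilde z_k$ for $k\le n$, and
$\tilde y_k=\tilde z_k$ for $k>n$, where $u_k=u_\rho(c_k)$ and
$s_k=s_\rho(c_k)$. Its output density under standard Gaussian input is $Q(y)$.
\end{Def}

Finally, the Mahler measure $m(a)=\exp\av{\ln|\hat a|}$ of $a=(a_0,\dots,a_d)$
satisfies $m(a*b)=m(a)m(b)$, $m(a)\le\|a\|$ and $|a_j|\le\binom dj m(a)$. The
last bound follows from the formulas of Jensen and Vieta \cite{Mahler}. Hence,
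for $x=(x_1,\dots,x_n)$,
\begin{equation}\label{mahler}
 m(g)\ge2^{-l}\|g\|,\qquad \|g*x\|\ge2^{-l}\|g\|\,|x_1| .
\end{equation}

\section{Lemmas, Theorem}\label{lemmas}

Lemma~\ref{scalar} is a scalar computation. Lemma~\ref{true} uses it to show that
the transmitted word rarely has a small score. Lemma~\ref{other} shows that an
independent word has a small mean score, even if the output is known only
approximately. Theorem~\ref{main} combines these two bounds.

\begin{Lem}\label{scalar}
Let $c\ge0$ and $0\le\rho\le1$.
\begin{enumerate}
\item[(a)] The minimiser $(u,s)$ of $D+\rho J$ is unique and continuous in
$(c,\rho)$, with $1\le s\le2$ and $0\le c-u\le\frac12$.
\item[(b)] Let $w,v,q$ be the densities at $y$ of $\mathcal N(cx,1)$,
$\mathcal N(ux,s)$, $\mathcal N(0,s+u^2)$. There is $r\in[0,\frac12]$ such that,
for all real $x,y$,
\begin{equation}\label{identity}
 \ln\frac vw+\rho\ln\frac vq=\psi_\rho(c)+r(x^2-1).
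\end{equation}
\item[(c)] $\psi_\rho(c)$ is concave in $c^2$ and $\frac12$-Lipschitz in $c$.
Also $\psi_\rho(c)\ge\frac\rho2\ln\bigl(1+\frac{c^2}{1+\rho}\bigr)$, strictly if
$c\rho>0$.
\item[(d)] $E(R,g)=\max_{0\le\rho\le1}\{\av{\psi_\rho(G)}-\rho R\}$. If
$I_\rho=R$, then $E(R,g)=D_\rho$.
\end{enumerate}
\end{Lem}

\begin{IEEEproof}
(a) The function tends to infinity as $|u|\to\infty$ or $s\to0,\infty$, so it has
a minimiser. The stationarity equations are
\begin{equation}\label{stat}
 \frac{1+\rho}s=1+\frac\rho{s+u^2},\qquad c=\frac{(1+\rho)u}s .
\end{equation}
They give $s=1+\rho u^2/(s+u^2)$ and $c-u=\rho u/(s+u^2)$, hence the bounds.
Eliminating $u$ leaves
\begin{equation}\label{quad}
 c^2s(1+\rho-s)=(1+\rho)^2(s-1),
\end{equation}
which has exactly one positive root $s$, continuous in $(c,\rho)$.

(b) Up to a constant, the left side of (\ref{identity}) is
\[
 \frac{(y-cx)^2}2-\frac{(1+\rho)(y-ux)^2}{2s}+\frac{\rho y^2}{2(s+u^2)} .
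\]
Equations (\ref{stat}) say that the coefficients of $y^2$ and $xy$ vanish. The
coefficient of $x^2$ is $r=c(c-u)/2=(1+\rho)(1-1/s)/2\in[0,\frac12]$. Averaging
over $x\sim\mathcal N(0,1)$ and $y\sim v$ gives $D+\rho J$, which identifies the
constant.

(c) With $u=tc$, the function $D+\rho J$ is concave in $c^2$ for each $(t,s)$, so
its minimum is concave too. Shifting $c$ and its minimiser $u$ by the same amount
leaves $D$ unchanged, and $|\partial J/\partial u|\le\frac12$ for $s\ge1$. This
gives the Lipschitz bound. For $\rho>0$, (\ref{stat}) yields
\[
 \Bigl(1+\frac{(c-u)^2}\rho\Bigr)\Bigl(1+\frac{u^2}s\Bigr)
 =1+\frac{cu}{1+\rho}+\frac{c(c-u)}{1+\rho}=1+\frac{c^2}{1+\rho}.
\]
Take logarithms and use $D\ge(c-u)^2/2\ge\frac\rho2\ln(1+(c-u)^2/\rho)$. The last
inequality is strict if $c>0$.

(d) Since $|t|_+\ge\rho t$, we have $E\ge\av{\psi_\rho(G)}-\rho R$ for every
$\rho$. The choice $u_\rho(G),s_\rho(G)$ in (\ref{E}) gives equality whenever
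$|I_\rho-R|_+=\rho(I_\rho-R)$. This holds for $\rho=0$ if $I_0\le R$, for
$\rho=1$ if $I_1\ge R$, and at every root of $I_\rho=R$. By continuity one of
these cases occurs.
\end{IEEEproof}

Fix $R$. For each $g$ choose a maximising $\rho$ in (d), take its test channel,
and set
\[
 L_g(x,y)=\frac{V(y|x)}{Q(y)},\qquad T_g(x)=\sum_{k=1}^n r_k(\tilde x_k^2-1),
\]
where $r_k$ is the number given by (b) for $c_k$.

\begin{Lem}\label{true}
For all $g$ and $x$,
\[
 \int W_g(y|x)\min\left\{1,\frac{e^{nR}}{L_g(x,y)}\right\}dy
 \le e^{-nE(R,g)-T_g(x)} .
\]
\end{Lem}

\begin{IEEEproof}
Summing (\ref{identity}) over the coordinates gives
$W_gL_g^{-\rho}=V\exp\{-\sum_k\psi_\rho(c_k)-T_g(x)\}$. Since
$\min\{1,t\}\le t^\rho$ and $V$ integrates to 1, it suffices to show that
$\sum_k\psi_\rho(c_k)\ge n\av{\psi_\rho(G)}$. This is an inequality of
Berezin--Lieb type. The right singular vectors $b_k$ satisfy
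\[
 c_k^2=\langle G^2|\hat b_k|^2\rangle,\qquad
 \langle|\hat b_k|^2\rangle=1,\qquad \sum_k|\hat b_k(\xi)|^2=n .
\]
Concavity in $c^2$ therefore gives
$\psi_\rho(c_k)\ge\langle\psi_\rho(G)|\hat b_k|^2\rangle$. Now sum over $k$.
\end{IEEEproof}

\begin{Lem}\label{other}
If $X$ is standard Gaussian in $\RR^n$, then for all $g$ and $y'$,
\[
 \EE\sup_{\|y-y'\|\le2}L_g(X,y)\le e^{2\sqrt n}.
\]
\end{Lem}

\begin{IEEEproof}
By Bayes' rule, $L_g(x,y)$ times the density of $X$ is the posterior density of
the input of the test channel. Under it the $\tilde x_k$ are independent
Gaussians with means $u_k\tilde y_k/(s_k+u_k^2)$ and variances
$s_k/(s_k+u_k^2)$. As $s_k\ge1$, a unit change in $\tilde y_k$ moves the mean by
at most one standard deviation. After standardising, the expectation is thus at
most
\[
 (2\pi)^{-n/2}\int\sup_{\|b\|\le2}e^{-\|a-b\|^2/2}\,da\le(1+t)^{n/2}e^{2/t},
\]
where we used $\|a-b\|^2\ge\|a\|^2/(1+t)-\|b\|^2/t$ for $t>0$. Take
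$t=2/\sqrt n$.
\end{IEEEproof}

\begin{Thm}\label{main}
Fix a sequence $l=l_n=o(\sqrt n)$. For $R>0$, $\varepsilon>0$ and
$n>n_0(R,\varepsilon)$, there are a code of power 1 with
$M=\lceil e^{nR}\rceil$ messages and a decoder such that, for all
$h^o\in\RR^{l+1}$ and all $\sigma^o>0$, the average error probability on
(\ref{model}) satisfies
\[
 P_e\le e^{-n(E(R,\,h^o/\sigma^o)-\varepsilon)} .
\]
\end{Thm}

\begin{IEEEproof}
Throughout, $n$ is large and every $o(\cdot)$ is uniform in the channel. Write
$E(g)=E(R,g)$ and put
\[
 K=e^{\sqrt n},\qquad B=\lceil n^3K\rceil,\qquad
 \cG=\{g\in n^{-1}\mathbb Z^{l+1}:\|g\|\le2nK\}.
\]
Both $B$ and $|\cG|$ are $e^{o(n)}$. We shall use the bound
\begin{equation}\label{tail}
 \Pr\{\|z\|>t\}\le2^{N/2}e^{-t^2/4}\le e^{-nE(g)}
 \qquad\text{for } t\ge\max\{n,\|g\|/K\}.
\end{equation}
It holds because $\EE e^{\|z\|^2/4}=2^{N/2}$ and, by (\ref{chain}),
$E(g)\le\sqrt n+\ln 2t$.

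\emph{The code.} Define $\gamma>0$ by $e^{n\gamma^2}=n|\cG|$, so that
$\gamma\to0$, and let
\[
 \cA=\{x:\ \|x\|^2\le n,\ \ |x_1|\ge1/n,\ \
 T_g(x)\ge-n\gamma\text{ for all }g\in\cG\}.
\]
For standard Gaussian $X$ and $t>0$,
$\EE e^{-tT_g(X)}=\prod_ke^{tr_k}(1+2tr_k)^{-1/2}\le e^{nt^2/4}$. With
$t=2\gamma$ this gives $\Pr\{T_g(X)<-n\gamma\}\le e^{-n\gamma^2}$. Since
$\Pr\{\|X\|^2\le n\}\to\frac12$, we get $\Pr\{X\in\cA\}\ge\frac13$. Draw the $M$
codewords independently from the law of $X$ conditioned on $\cA$. Each satisfies
$\|g*x\|\le\|g\|_1\sqrt n\le n\|g\|$ for all $g$.

\emph{The decoder.} Choose a maximal $1/B$-separated set of unit vectors in
$\RR^N$. Partition $\RR^N\setminus\{0\}$ into cells according to which of them is
nearest to $y/\|y\|$, breaking ties in a fixed order. The cell $C$ of a unit
vector $\omega$ has two properties, by maximality and by separation respectively:
\begin{enumerate}
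\item[(i)] if $y\in C$ and $\tau=\|y\|\le B$, then $\|y-\tau\omega\|\le1$;
\item[(ii)] for every $\tau>0$, $C$ contains the open ball of radius $\tau/(4B)$
about $\tau\omega$.
\end{enumerate}
If the output falls in $C$, the decoder chooses the first codeword $x$ maximising
\[
 S(x,C)=\max_{g\in\cG}\ \sup_{y\in C,\ \|y\|\le B}L_g(x,y).
\]
This rule is invariant under scaling of the output. We may therefore take
$\sigma^o=1$ and write $P_e(g)$ for the error probability.

\emph{Step 1: channels on the grid.} By (i), the range of $y$ in the score is
covered by the balls of radius 2 about $\omega,2\omega,\dots,B\omega$. By
Lemma~\ref{other}, the mean score of a random codeword on any fixed cell is at
most $\Lambda=3|\cG|Be^{2\sqrt n}=e^{o(n)}$.

Let $g\in\cG$, and condition on the transmitted word $x$ and on an output $y$
with $0<\|y\|\le B$. The score of $x$ is at least $L_g(x,y)$. By Markov's
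inequality, one of the other $M-1$ words reaches this value with probability at
most $\min\{1,\Lambda e^{nR}/L_g(x,y)\}$. An output with $\|y\|>B$ requires
$\|z\|>2n$. Lemma~\ref{true} and (\ref{tail}) now give
\[
 \EE P_e(g)\le(\Lambda e^{n\gamma}+1)\,e^{-nE(g)} .
\]
So we can fix a code with $\sum_{g\in\cG}e^{nE(g)}P_e(g)\le e^{o(n)}$. For this
code and all $g\in\cG$,
\begin{equation}\label{goal}
 P_e(g)\le e^{-nE(g)+o(n)} .
\end{equation}

\emph{Step 2: $\|g\|\le nK$.} Round each coordinate of $g$ at random to an
adjacent multiple of $1/n$, obtaining $g'\in\cG$ with $\EE g'=g$. For every
codeword, $\|(g'-g)*x\|\le(l+1)/\sqrt n\le1$. Hence
$\EE\ln W_{g'}(y|x)\ge\ln W_g(y|x)-\frac12$, and Jensen's inequality gives
$P_e(g)\le\sqrt e\,\EE P_e(g')$. By Lemma~\ref{scalar}(c),(d),
$|E(g')-E(g)|\le\frac12\|g'-g\|=o(1)$. So (\ref{goal}) holds for $g$.

\emph{Step 3: $\|g\|>nK$.} Write $g=t\bar g$ with $\|\bar g\|=K$ and $t>n$. After
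scaling, the output for the codeword $x$ is $\bar g*x+z/t$. By (\ref{tail}), it
suffices to show that every $y$ with $\|y-\bar g*x\|\le1$ is decoded correctly.
The reason is that the cell of $y$ is too probable under $W_{\bar g}(\cdot|x)$ to
be decoded wrongly.

Indeed, Lemma~\ref{scalar}(c),(d) with $\rho=1$ and (\ref{mahler}) give
$E(\bar g)\ge\sqrt n-(l+1)\ln2-R$. By Step 2, the error probability of each
message on $W_{\bar g}$ is at most
\begin{equation}\label{tiny}
 MP_e(\bar g)\le e^{-(1-o(1))n^{3/2}} .
\end{equation}
On the other hand, $\tau=\|y\|$ lies between $2^{-l}K/n-1$ and $B$, by
(\ref{mahler}). By (i) and (ii), the cell of $y$ contains a ball of radius
$\eta=2^{-l}n^{-5}$ lying within distance 3 of $\bar g*x$. This ball contains a
cube of side $\eta/\sqrt N$, so the cell has probability at least
\[
 (2\pi)^{-N/2}e^{-9/2}\bigl(\eta/\sqrt N\bigr)^N=e^{-o(n^{3/2})} .
\]
This exceeds (\ref{tiny}). The decoder is constant on the cell, so it is correct
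there.
\end{IEEEproof}

Theorem 1 of \cite{Farkas} is the following statement, restricted to
$l_n=[\log_2n]$ and $|h^o_j|,\sigma^o<n^{1/16}$, with rate $R-\varepsilon$ and
with no mention of power.

\begin{Cor}\label{stated}
Fix $l_n=o(\sqrt n)$. For $R,\varepsilon>0$ and $n>n_0(R,\varepsilon)$, there are
a code of power 2 and rate at least $R$, and a decoder, such that
$P_e\le e^{-n(E_F(R,h^o,\sigma^o)-\varepsilon)}$ for all $h^o\in\RR^{l_n+1}$ and
$\sigma^o>0$.
\end{Cor}

\begin{IEEEproof}
Multiply the codewords of Theorem~\ref{main} by $\sqrt2$ and keep the decoder.
This replaces $g$ by $\sqrt2g$. By Lemma~\ref{scalar}(c),(d) with
$\rho\in\{0,1\}$, and by (\ref{chain}),
$E(R,\sqrt2g)\ge|I(h^o,\sigma^o)-R|_+\ge E_F(R,h^o,\sigma^o)$.
\end{IEEEproof}

\section{Comparison, Numerical Example}\label{comparison}

Gallager's exponent for independent standard Gaussian inputs is
\[
 E_{\rm Gal}(R,g)=\max_{0\le\rho\le1}
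 \left\{\frac\rho2\av{\ln\Bigl(1+\frac{G^2}{1+\rho}\Bigr)}-\rho R\right\}.
\]
An improvement over it was observed numerically in \cite{Farkas}. An improvement
remains after the correction.

\begin{Lem}\label{strict}
Let $0<R<I_0$. Then $0<E_{\rm Gal}<E$. If $G$ is not constant, then also $E<E_F$,
even when $h$ in (\ref{EF}) ranges over all finitely supported sequences.
\end{Lem}

\begin{IEEEproof}
Small $\rho$ show that $E_{\rm Gal}>0$. Its maximising $\rho$ is therefore
positive, and Lemma~\ref{scalar}(c),(d) give $E_{\rm Gal}<E$.

Now let $\rho$ attain the maximum in Lemma~\ref{scalar}(d). It is positive since
$E>0$. Put
\[
 \Delta(c,s)=\min_u\{D(u,s|c)+\rho J(u,s)\}-\psi_\rho(c)\ge0 .
\]
The variance in (\ref{EF}) does not depend on $\xi$. So the substitution that
gave (\ref{chain}), together with $|t|_+\ge\rho t$, yields
\[
 E_F\ge E+\inf_{s>0}\av{\Delta(G,s)} .
\]
The function $\Delta$ is continuous and tends to infinity as $s\to0,\infty$,
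uniformly for bounded $c$. Hence the infimum is attained at some $s$. If it were
zero, then $s_\rho(G(\xi))=s$ for all $\xi$. But $s_\rho(c)<1+\rho$, so
$s_\rho(c)$ determines $c$ by (\ref{quad}), and $G$ would be constant.
\end{IEEEproof}

For example, let $h^o=(1,1)$ and $\sigma^o=1$, so that $G^2=2+2\cos\xi$. At
$\rho=1$, (\ref{stat}) gives $u^2/s=c^2s/4\le c^2/2$. From
$\av{\ln(a+b\cos\xi)}=\ln\frac{a+\sqrt{a^2-b^2}}2$ for $a>|b|$, we find
\begin{equation}\label{numbers}
 I_1\le\tfrac12\ln\tfrac{2+\sqrt3}2<0.32,\qquad
 I_0=\tfrac12\ln\tfrac{3+\sqrt5}2>0.48 .
\end{equation}
Thus at $R=0.4$ we have both $I_1<R<I_0$ and $E<E_F$.

\section{Discussion}\label{discussion}

It remains to show that no code of power 1 closes the gap between $E$ and $E_F$.
A code designed for one channel can put its power at the favourable frequencies.
A universal code cannot, since it must also achieve the capacity of a channel
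without ISI, and this forces it to be nearly white. That property of good codes
is known \cite{PV}. We prove the form we need and combine it with Haroutunian's
change of measure \cite{Haroutunian}.

\begin{Thm}\label{converse}
Consider a sequence of codes of power $1+o(1)$ and rate at least $R-o(1)$.
Suppose that their error probability tends to 0 on every channel $y=ax+z$ with
$a>0$ and $\frac12\ln(1+a^2)>R$. Then for every fixed $g$ of finite length with
$I_1<R<I_0$, and for any decoders,
\[
 \limsup_{n\to\infty}-\frac1n\ln P_e(g)\le E(R,g).
\]
\end{Thm}

\begin{IEEEproof}
Let $\delta>0$, and let $A_n$ be symmetric matrices of bounded operator norm. We
first claim that all but a vanishing fraction of the codewords satisfy
\begin{equation}\label{white}
 x^TA_nx-\tr A_n\le n\delta .
\end{equation}
Otherwise, along a subsequence, the violating words form a fraction bounded away
from 0. This subcode inherits the hypotheses. Let $\Sigma$ be the mean of $xx^T$
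over it, with eigenvalues $\mu_k$. Fano's inequality and the Gaussian maximum
entropy bound give
\[
 R\le\liminf\frac1{2n}\sum_k\ln(1+a^2\mu_k)\qquad\text{for all }a^2>e^{2R}-1 .
\]
Replacing $a^2$ by $e^{2R}-1$ changes each logarithm by at most
$\ln(a^2/(e^{2R}-1))$, so the inequality also holds for $a^2=e^{2R}-1$. With
$t_k=(1-e^{-2R})(\mu_k-1)$ it reads $\sum_k\ln(1+t_k)\ge-o(n)$. The power bound
gives $\sum_kt_k\le o(n)$. Thus $\sum_k\phi(t_k)=o(n)$, where
$\phi(t)=t-\ln(1+t)\ge0$. Since $\phi(t)\ge\phi(|t|)$, and $\phi$ is convex and
strictly increasing on $[0,\infty)$, we get $\sum_k|\mu_k-1|=o(n)$. The mean of
the left side of (\ref{white}) over the subcode is then
$\tr\bigl(A_n(\Sigma-\mathrm{Id})\bigr)=o(n)$, a contradiction.

Let $\rho_0\in(0,1)$ be the largest root of $I_\rho=R$. Fix $\rho\in(\rho_0,1]$,
so that $I_\rho<R$, and take $\delta<(R-I_\rho)/3$. Let $V,Q$ be as in
Definition~\ref{test}. Under $V(\cdot|x)$,
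\begin{align*}
 \EE\ln\frac V{W_g}&=\sum_k\Bigl[D(u_k,s_k|c_k)
   +\frac{(c_k-u_k)^2}2(\tilde x_k^2-1)\Bigr],\\
 \EE\ln\frac VQ&=\sum_k\Bigl[J(u_k,s_k)
   +\frac{u_k^2}{2(s_k+u_k^2)}(\tilde x_k^2-1)\Bigr].
\end{align*}
By Lemma~\ref{scalar}(a), the coefficients of $\tilde x_k^2-1$ are bounded, and
each logarithm is a sum of independent terms with variances
$O(1+\tilde x_k^2)$. Both total variances are therefore $O(n)$.

The $c_k^2$ are the eigenvalues of the $n\times n$ Toeplitz matrix with symbol
$G^2$. Szeg\H{o}'s theorem \cite{GS} states that
$\frac1n\sum_kF(c_k)\to\av{F(G)}$ for every continuous $F$. By (\ref{white}) and
Chebyshev's inequality, if a uniformly chosen codeword is sent through $V$, then
with probability tending to 1
\begin{equation}\label{two}
 V\le e^{n(D_\rho+3\delta)}W_g\qquad\text{and}\qquad V\le e^{n(I_\rho+3\delta)}Q .
\end{equation}
The $M$ decoding regions are disjoint. So the probability that the second
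inequality holds and decoding is correct is at most
$e^{n(I_\rho+3\delta)}/M\to0$. Hence, with probability tending to 1 under $V$,
the first inequality holds and decoding is wrong. It follows that
$P_e(g)\ge(1-o(1))e^{-n(D_\rho+3\delta)}$. Let $\delta\downarrow0$ and then
$\rho\downarrow\rho_0$. By Lemma~\ref{scalar}(d), $D_{\rho_0}=E(R,g)$.
\end{IEEEproof}

\begin{Cor}\label{false}
Theorem 1 of \cite{Farkas} is false if the codes are required to have power
$1+o(1)$.
\end{Cor}

\begin{IEEEproof}
Suppose it holds. Apply it with $R=0.4$ and with $\varepsilon$ tending to 0
slowly enough. Every fixed channel eventually belongs to its class. By
(\ref{chain}) and Lemma~\ref{strict}, $E_F>0$ whenever $I(h^o,\sigma^o)>R$, so
the resulting codes satisfy the hypotheses of Theorem~\ref{converse}. On the
channel $h^o=(1,1)$, $\sigma^o=1$, their exponent is at least $E_F$. By
(\ref{numbers}) and Theorem~\ref{converse} it is at most $E$. This contradicts
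Lemma~\ref{strict}.
\end{IEEEproof}

The discrepancy can be traced to the packing lemma \cite[Lemma~4]{Farkas}. Its
proof assumes that an output which is conditionally typical given a typical input
is typical for the output distribution. Conditional typicality, however,
restricts only the total energy of $y-h*x$. When $|\hat h|$ is not constant,
output typicality also depends on how that energy is spread over the frequencies.
The function $s(\xi)$ in (\ref{E}) accounts for this freedom.

We do not claim that $E$ is optimal below the critical rate. Our decoder differs
from the one in \cite{Farkas}, and no claim is made about its computational cost.

\begin{thebibliography}{99}
\bibitem{Gallager} R.~G. Gallager, \emph{Information Theory and Reliable
Communication}. Wiley, 1968.
\bibitem{Farkas} L.~Farkas, ``Blind decoding of linear Gaussian channels with
ISI, capacity, error exponent, universality,'' arXiv:0801.0540, 2008.
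\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding
Theorems for Discrete Memoryless Systems}. Academic Press, 1981.
\bibitem{FL} M.~Feder and A.~Lapidoth, ``Universal decoding for channels with
memory,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~5, 1998.
\bibitem{HM} W.~Huleihel and N.~Merhav, ``Universal decoding for Gaussian
intersymbol interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~61,
no.~4, pp.~1606--1618, 2015.
\bibitem{Merhav} N.~Merhav, ``Universal decoding for memoryless Gaussian channels
with a deterministic interference,'' \emph{IEEE Trans. Inf. Theory}, vol.~39,
no.~4, 1993.
\bibitem{EFmimo} N.~Elkayam and M.~Feder, ``Universal decoding for Gaussian
MIMO--ISI: spherical ensembles and symmetric neighborhoods,'' arXiv:2611.09383,
2026.
\bibitem{EFpep} N.~Elkayam and M.~Feder, ``Universal decoding via the pairwise
error probability,'' arXiv:2609.27887, 2026.
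\bibitem{Nakiboglu} B.~Nakibo\u{g}lu, ``The sphere packing bound for memoryless
channels,'' arXiv:1804.06372, 2018.
\bibitem{Mahler} K.~Mahler, ``An application of Jensen's formula to
polynomials,'' \emph{Mathematika}, vol.~7, pp.~98--100, 1960.
\bibitem{PV} Y.~Polyanskiy and S.~Verd\'u, ``Empirical distribution of good
channel codes with non-vanishing error probability (extended version),''
arXiv:1309.0141, 2013.
\bibitem{Haroutunian} E.~A. Haroutunian, ``Estimates of the error exponent for
the semi-continuous memoryless channel,'' \emph{Probl. Peredachi Inf.}, vol.~4,
no.~4, 1968.
\bibitem{GS} U.~Grenander and G.~Szeg\H{o}, \emph{Toeplitz Forms and Their
Applications}. University of California Press, 1958.
\end{thebibliography}

\end{document}
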